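\documentclass[draftcls,onecolumn,12pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Direct Proof of the Approximation Guarantees for Moment-Constrained Robust Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discretization of a minmax test between $m\ge2$ moment-constrained hypotheses is considered. For Lipschitz moment functions, Magesh, Sun, Veeravalli and Zou showed that a finite problem on an $\epsilon$-net determines the minmax Bayes error $\gamma$ to within $L_0\epsilon$, and that the nearest-neighbor extension of its solution is optimal to the same accuracy. A short proof of both statements, with the same constant $L_0$, is given. It consists of two operations on distributions: rounding to the net, and mixing with the nominal distribution. No duality, minmax theorem or least favorable distribution is used. The proof also gives the explicit error bound $\gamma\epsilon/\eta$, where $\eta$ is the radius of the uncertainty sets, and this bound is attained in an example.
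\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robust} test must choose among hypotheses whose distributions are known only to lie in given uncertainty sets. In the framework of Huber \cite{huber}, it is judged by its largest probability of error over those sets. Sets centered at training data have been built from the Wasserstein distance \cite{xie}, from the Maximum Mean Discrepancy (MMD) \cite{sunzou}, and from finitely many moments \cite{binary,msvz}. On an infinite alphabet, robust tests for moment classes are commonly computed on a grid (see \cite{gul} for a recent instance), so one needs to know how much the grid costs.

Magesh, Sun, Veeravalli and Zou addressed this question for two hypotheses in \cite{binary} and for $m\ge2$ hypotheses in \cite{msvz}. They restrict the distributions to an $\epsilon$-net and enlarge the radius of the moment constraints from $\eta$ to $\eta+\epsilon$. Their main result has two parts. The value of this finite problem is within $L_0\epsilon$ of the minmax error \cite[Theorem~4]{msvz}, and so is the worst-case error of the associated nearest-neighbor (1-NN) test \cite[Theorem~5]{msvz}. Here $L_0$ is the Lipschitz constant of the minmax error as a function of the radius.

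The proof in \cite{msvz} derives Lagrangian duals of the finite and the infinite problem, the latter through conic duality in a space of measures \cite{shapiro}, and transfers a dual solution from one to the other. It then uses Sion's theorem \cite{sion} to exchange an infimum and a supremum, and a convexity argument to obtain $L_0$. The 1-NN test is treated afterwards, by rounding distributions to the net. The closest related argument that we know is that of Sun and Zou \cite[Theorem~2]{sunzou}, for the value of the binary problem with MMD sets. It avoids Lagrange multipliers. However, it uses Sion's theorem, the existence of least favorable distributions, Jensen's inequality for their rounded versions, and concavity in the radius. Minmax arguments for families with no common dominating measure require care (see \cite{lrr}), which is a further reason to do without them.

Discretization of moment constraints has also been studied in Distributionally Robust Optimization, where Liu, Pichler and Xu \cite{lpx} control it by a Hoffman-type error bound. A classical way to prove error bounds in convex programming is to move an infeasible point toward a strictly feasible one; see Robinson \cite{robinson} and also Bertsekas \cite{bertsekas}. Our mixing step is this device, with the empirical distribution as the strictly feasible point. Our rounding step is the one in the proofs of \cite[Theorem~5]{msvz} and \cite[Theorem~2]{sunzou}, and the comparison with the full problem at radius $\eta+\epsilon$ is also taken from those papers.

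\subsection{Our Contributions}

We observe that if both steps are carried out for a \emph{fixed} test, before optimizing, then they already prove the whole result.
\begin{itemize}
\item We prove Theorems~4 and~5 of \cite{msvz} together, with the same constant, as one chain of inequalities (Theorem~\ref{thm:main}). The proof works from the definitions, and never exchanges an infimum with a supremum.
\item The chain shows that the 1-NN test is optimal within a factor $1+\epsilon/\eta$, whatever the dimension and the numbers of hypotheses and moments. It also gives an explicit bound on $L_0$.
\item A binary example shows that the bound on the value is attained, and that the Lipschitz condition used in \cite{msvz} cannot be weakened to continuity if a linear rate is wanted. Convergence itself needs only continuity, as we show in the Appendix.
\end{itemize}
The proof of Theorem~\ref{thm:main} depends on neither the example nor the Appendix.

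\section{Problem Setup}

We use the model of \cite{msvz} and write $[n]=\{1,\dots,n\}$. The sample space $\cX\subset\mathbb{R}^d$ is compact, and $\cP$ is the set of its Borel probability measures. We are given empirical distributions $\hat Q_1,\dots,\hat Q_m\in\cP$ and continuous moment functions $\psi_1,\dots,\psi_K:\cX\to\mathbb{R}$. The uncertainty set of radius $r>0$ for hypothesis $i$ is
\begin{equation}
\cP_i^r=\left\{P\in\cP:\ \big|E_P[\psi_k]-E_{\hat Q_i}[\psi_k]\big|\le r,\ \ k\in[K]\right\}.
\end{equation}

A test is a Borel map $\phi=(\phi_1,\dots,\phi_m)$ from $\cX$ to the probability simplex $\Sigma_m\subset\mathbb{R}^m$. On observing $x$, it selects hypothesis $i$ with probability $\phi_i(x)$. Under equal priors its error probability is
\begin{equation}
P_E(\phi;P_1,\dots,P_m)=\frac1m\sum_{i=1}^m E_{P_i}[1-\phi_i].
\end{equation}
Its worst-case error, and the minmax error, at radius $r$ are
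\begin{equation}
W^r(\phi)=\sup_{P_i\in\cP_i^r,\ i\in[m]}P_E(\phi;P_1,\dots,P_m),
\qquad g(r)=\inf_\phi W^r(\phi).
\end{equation}
The function $g$ is nondecreasing, and guessing uniformly shows that $g\le(m-1)/m$. The quantity to be approximated is $\gamma=g(\eta)$ for a prescribed $\eta>0$.

Let $\cS_N=\{z_1,\dots,z_N\}\subset\cX$ be an $\epsilon$-net, and let $z(x)$ be the point of $\cS_N$ nearest to $x$, with ties resolved by any Borel rule. Thus $\|x-z(x)\|\le\epsilon$ for all $x\in\cX$. Let $\cP_{i,N}^r$ consist of the members of $\cP_i^r$ supported on $\cS_N$. For $\phi_N:\cS_N\to\Sigma_m$, put
\begin{equation}
W_N^r(\phi_N)=\sup_{P_i\in\cP_{i,N}^r,\ i\in[m]}P_E(\phi_N;P_1,\dots,P_m).
\end{equation}
The finite problem of \cite{msvz} is
\begin{equation}\label{eq:finite}
\gamma_{N,\epsilon}=\inf_{\phi_N}W_N^{\eta+\epsilon}(\phi_N).
\end{equation}
A minimizer $\phi_N^*$ defines the 1-NN test $\phi^*=\phi_N^*\circ z$ on $\cX$.

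The approximation theorems of \cite{msvz} are stated under the normalization
\begin{equation}\label{eq:lip}
|\psi_k(x)-\psi_k(y)|\le\|x-y\|,\qquad x,y\in\cX,\ k\in[K].
\end{equation}
Any Lipschitz moment functions satisfy \eqref{eq:lip} after they and the radius are divided by a common constant.

\begin{remark}
In \cite{msvz} the Lipschitz property is inferred from continuity on a compact set. That inference fails for $\sqrt{x}$ on $[0,1]$, so we list \eqref{eq:lip} as an assumption.
\end{remark}

\section{Insights from a Binary Example}

The following example can be solved exactly. It identifies the best bound one can hope for, and the role of \eqref{eq:lip}.

\begin{claim}\label{claim:example}
Let $\cX=[0,1]$, $m=2$, $K=1$ and $\eta+\epsilon<1/2$, and let $\hat Q_1$ and $\hat Q_2$ be the point masses at $0$ and $1$.
\begin{itemize}
\item[(a)] If $\psi_1(x)=x$ and $0,1\in\cS_N$, then $\gamma=\eta$ and $\gamma_{N,\epsilon}=(1+\epsilon/\eta)\gamma$.
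\item[(b)] If $\psi_1(x)=\sqrt x$, $\epsilon=1/N\le\eta^2$ and $\cS_N=\{1/N,2/N,\dots,1\}$, then
\[
\gamma-\gamma_{N,\epsilon}=\frac{(1/2-\eta)\sqrt\epsilon-\epsilon}{1-\sqrt\epsilon},
\]
which is not $O(\epsilon)$ as $\epsilon\to0$.
\end{itemize}
\end{claim}

\begin{proof}
Consider the problem at radius $r<1/2$ for distributions on a closed set $T\subset[0,1]$ with $1\in T$, and suppose that $a=\min_T\psi_1\le r$. The function $Y=(\psi_1-a)/(1-a)$ maps $T$ into $[0,1]$, and the two moment constraints read
\[
E_{P_1}[Y]\le u:=\frac{r-a}{1-a},\qquad E_{P_2}[1-Y]\le v:=\frac{r}{1-a}.
\]
Hence the test $(1-Y,Y)$ has worst-case error at most $(u+v)/2$. Conversely, note that $u,v\ge0$ and $u+v\le1$, and take $P_1,P_2$ on $\{\min T,1\}$ with $P_1(Y=1)=u$ and $P_2(Y=0)=v$. Against this pair, every test has error at least
\[
\tfrac12\big(\min\{u,1-v\}+\min\{1-u,v\}\big)=\tfrac12(u+v).
\]
The minmax error is therefore $(r-a/2)/(1-a)$. Taking $T=\cX$ and $r=\eta$ gives $\gamma=\eta$ in both cases. Taking $T=\cS_N$ and $r=\eta+\epsilon$ gives $\gamma_{N,\epsilon}$, with $a=0$ in (a) and $a=\sqrt\epsilon$ in (b).
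\end{proof}

\section{Guarantees for Multi-Hypothesis Testing}

We now state and prove the main result. The two bounds in \eqref{eq:source} are Theorems~4 and~5 of \cite{msvz}, with $L_0$ defined as it is there. That paper also requires the uncertainty sets of radius $\eta_0$ to be disjoint, which we do not need.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lip}, and let $\eta,\epsilon>0$. The finite problem \eqref{eq:finite} has a minimizer, and the 1-NN test $\phi^*$ built from any minimizer satisfies
\begin{equation}\label{eq:chain}
\gamma\ \le\ W^\eta(\phi^*)\ \le\ \gamma_{N,\epsilon}\ \le\ g(\eta+\epsilon)\ \le\ \Big(1+\frac\epsilon\eta\Big)\gamma .
\end{equation}
Moreover, $g$ is Lipschitz on every interval $[\Delta,\eta_0]$ with $0<\Delta<\eta_0$, and its least Lipschitz constant $L_0$ there is at most $(m-1)/(m\Delta)$. If $\Delta\le\eta$ and $\eta+\epsilon\le\eta_0$, then
\begin{equation}\label{eq:source}
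|\gamma_{N,\epsilon}-\gamma|\le L_0\epsilon
\qquad\text{and}\qquad
W^\eta(\phi^*)-\gamma\le L_0\epsilon .
\end{equation}
In particular, $\gamma_{N,\epsilon}\to\gamma$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
\emph{Rounding.} Given $P_i\in\cP_i^\eta$, let $P_i'$ be the law of $z(X)$ when $X\sim P_i$. By \eqref{eq:lip},
\[
\big|E_{P_i'}[\psi_k]-E_{P_i}[\psi_k]\big|\le E_{P_i}\big[|\psi_k(z(X))-\psi_k(X)|\big]\le\epsilon,
\]
so $P_i'\in\cP_{i,N}^{\eta+\epsilon}$. (The choice $P_i=\hat Q_i$ shows that this set is nonempty.) For every $\phi_N$ we have $P_E(\phi_N\circ z;P_1,\dots,P_m)=P_E(\phi_N;P_1',\dots,P_m')$, and hence
\begin{equation}\label{eq:round}
W^\eta(\phi_N\circ z)\le W_N^{\eta+\epsilon}(\phi_N).
\end{equation}
The right side is a supremum of continuous functions of $\phi_N$. It is thus lower semicontinuous, and has a minimizer $\phi_N^*$ in the compact set $(\Sigma_m)^N$.

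\emph{Mixing.} Let $t=\eta/(\eta+\epsilon)$. Given $P_i\in\cP_i^{\eta+\epsilon}$, let $P_i''=tP_i+(1-t)\hat Q_i$. Then
\[
\big|E_{P_i''}[\psi_k]-E_{\hat Q_i}[\psi_k]\big|=t\,\big|E_{P_i}[\psi_k]-E_{\hat Q_i}[\psi_k]\big|\le\eta,
\]
so $P_i''\in\cP_i^\eta$. For every test $\phi$ we have $t\,P_E(\phi;P_1,\dots,P_m)\le P_E(\phi;P_1'',\dots,P_m'')$, because $1-\phi_i\ge0$. Hence
\begin{equation}\label{eq:mix}
W^{\eta+\epsilon}(\phi)\le\Big(1+\frac\epsilon\eta\Big)W^\eta(\phi).
\end{equation}

\emph{Conclusion.} The first inequality in \eqref{eq:chain} is the definition of $\gamma$, and the second is \eqref{eq:round} at $\phi_N^*$. For the third, the inclusions $\cP_{i,N}^{\eta+\epsilon}\subset\cP_i^{\eta+\epsilon}$ give $\gamma_{N,\epsilon}\le W_N^{\eta+\epsilon}(\phi|_{\cS_N})\le W^{\eta+\epsilon}(\phi)$ for every test $\phi$. The fourth is the infimum of \eqref{eq:mix} over $\phi$. Since it holds for all $\eta,\epsilon>0$, it yields
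\[
0\le g(\eta+\epsilon)-g(\eta)\le\frac{g(\eta)}{\eta}\,\epsilon\le\frac{m-1}{m\Delta}\,\epsilon
\qquad\text{for all }\eta\ge\Delta,\ \epsilon>0,
\]
which is the Lipschitz claim. Finally, \eqref{eq:chain} places both $\gamma_{N,\epsilon}$ and $W^\eta(\phi^*)$ in $[g(\eta),g(\eta+\epsilon)]$. When $\Delta\le\eta$ and $\eta+\epsilon\le\eta_0$, this interval has length at most $L_0\epsilon$, which proves \eqref{eq:source}.
\end{proof}

\begin{remark}
By Claim~\ref{claim:example}(a), the factor $1+\epsilon/\eta$ in \eqref{eq:chain} cannot be lowered. The chain also gives the interval $\frac{\eta}{\eta+\epsilon}\gamma_{N,\epsilon}\le\gamma\le\gamma_{N,\epsilon}$, which is computed from the finite problem alone, without knowledge of $L_0$. The proof of \eqref{eq:chain} is unchanged for unequal priors.
\end{remark}

\begin{remark}
The existence of $L_0$ is deduced in \cite{msvz} from the assertion that $g$ is convex. The dual formula there writes $g$ as an infimum of affine functions of the radius, so the property it gives is concavity, which serves equally well. Our mixing step amounts to the one instance of concavity that is needed, between the radii $0$ and $\eta+\epsilon$, checked directly for a fixed test.
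\end{remark}

\section{Conclusion}

We derived the approximation guarantees of \cite{msvz} from two facts about a fixed test. Rounding the observation to the net adds at most $\epsilon$ to the radius, and adding $\epsilon$ to the radius multiplies the worst-case error by at most $1+\epsilon/\eta$. These facts control the finite value and the 1-NN test at once. They recover the original constant, and give a relative error bound for the value that is sharp.

\appendix
\subsection{Convergence for Continuous Moment Functions}

Here we drop \eqref{eq:lip} and keep the finite problem \eqref{eq:finite} as it is. Let
\[
\omega(\epsilon)=\max_{k\in[K]}\ \sup_{x,y\in\cX,\ \|x-y\|\le\epsilon}|\psi_k(x)-\psi_k(y)|.
\]
By uniform continuity, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

\begin{theorem}\label{thm:cont}
Suppose that $s=\eta+\epsilon-\omega(\epsilon)>0$, and let $c=\max\{1,\eta/s\}$. Then \eqref{eq:finite} has a minimizer, and the 1-NN test built from any minimizer satisfies
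\[
\gamma\le W^\eta(\phi^*)\le c\,\gamma_{N,\epsilon}\le c\Big(1+\frac\epsilon\eta\Big)\gamma .
\]
Consequently, $\gamma_{N,\epsilon}$ and $W^\eta(\phi^*)$ both tend to $\gamma$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Rounding changes each moment by at most $\omega(\epsilon)$, so it maps $\cP_i^s$ into $\cP_{i,N}^{\eta+\epsilon}$. As in the derivation of \eqref{eq:round}, a minimizer exists and $W^s(\phi^*)\le\gamma_{N,\epsilon}$. Neither \eqref{eq:mix} nor the last two inequalities of \eqref{eq:chain} used \eqref{eq:lip}. Thus $\gamma_{N,\epsilon}\le(1+\epsilon/\eta)\gamma$ still holds. Also $W^\eta(\phi^*)\le c\,W^s(\phi^*)$: this follows from inclusion if $s\ge\eta$, and from \eqref{eq:mix} with radius $s$ and increment $\eta-s$ if $s<\eta$. The limits follow because $c\to1$.
\end{proof}

\subsection{The Minmax Identity}

The exchange of infimum and supremum, which is an input to the proof in \cite{msvz}, now follows from the approximation. We assert only the equality of the two values.

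\begin{corollary}
For continuous moment functions and $\eta>0$,
\[
\sup_{P_i\in\cP_i^\eta,\ i\in[m]}\ \inf_\phi P_E(\phi;P_1,\dots,P_m)=\gamma .
\]
\end{corollary}

\begin{proof}
The left side is at most $\gamma$, as a sup-inf never exceeds the inf-sup. By von Neumann's theorem \cite{vn}, a function on a product of two nonempty compact convex polytopes that is affine in each argument has a saddle point. For small $\epsilon$ this applies to \eqref{eq:finite}. It gives $P_i\in\cP_{i,N}^{\eta+\epsilon}$ against which every test has error at least $\gamma_{N,\epsilon}$. The mixtures $P_i''$ from the proof of Theorem~\ref{thm:main} lie in $\cP_i^\eta$, and against them every test has error at least $\frac{\eta}{\eta+\epsilon}\gamma_{N,\epsilon}$. By Theorem~\ref{thm:cont}, this bound tends to $\gamma$ as $\epsilon\to0$.
\end{proof}

\end{document}
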